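# Principal-Agent Reward Shaping Without a Clock: Tight Bounds for Deterministic Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In budgeted reward shaping, a principal steers a self-interested agent by attaching bonuses to state-action pairs. Ben-Porat, Mansour, Moshkovitz and Taitler gave a bi-criteria approximation scheme for deterministic decision processes (DDPs) with horizon $H$. They handle cycles by unrolling the process, which lets the bonus depend on time. We show that for time-independent bonuses, as in their problem definition, no such scheme exists unless P = NP, and we determine how much extra budget polynomial time requires. Let $\delta>0$ be any small constant. With cycles, it is NP-hard to obtain any positive fraction of the optimum using $H^{1/2-\delta}$ times the budget. Conversely, $O(\sqrt H/\eta)$ times the budget yields a $1-\eta$ fraction when the agent may use time-dependent policies. In acyclic DDPs whose plays may be cut off by the horizon, a constant budget factor $\beta\ge1$ yields a $1-1/\beta-\delta$ fraction, and the Exponential Time Hypothesis rules out $1-1/\beta+\delta$.

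## 1 Introduction

Incentives are often posted once and then left in place. Consider a delivery platform that announces a surcharge for each road segment at the start of a shift. A courier who can circle a block collects its surcharge many times. A courier who takes a shortcut collects a surcharge early and spends the saved time elsewhere. The platform could prevent both responses by tying each payment to a moment in time, but a posted price list has no clock.

Ben-Porat, Mansour, Moshkovitz and Taitler [4] study such interactions as a game between Principal ("she") and Agent ("he"). Principal distributes a budget $B$ over the state-action pairs of a Markov decision process (MDP), and Agent maximizes his reward plus the bonus. One of their two main results concerns deterministic decision processes (DDPs). Their algorithm DFAR runs in time polynomial in the instance size, the horizon $H$, and $1/\varepsilon$. It is exact when rewards are multiples of $\varepsilon$, and otherwise loses an additive $H\varepsilon$ in budget and utility.

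The analysis of DFAR treats acyclic DDPs in which every play runs to a terminal state. To reach general DDPs, [4, Section 4.2] makes $H$ copies of every state. Each copy then gets its own bonus and is charged separately. This is a natural model, but it differs from the problem that [4] defines, where a state-action pair has one bonus and is charged once. We ask how much of the guarantee survives in that original problem.

**Our Contribution.** Call an algorithm a $(\beta,\gamma)$-approximation if it spends at most $\beta B$ and obtains a $\gamma$ fraction of the optimal utility for budget $B$. For general DDPs, the best possible budget factor has exponent exactly $1/2$ in $H$.

**Theorem 1** (Informal statement of Theorems 3 and 4). *Unless P = NP, no polynomial-time algorithm is an $(H^{1/2-\delta},\gamma)$-approximation for any constant $\delta>0$ and any $\gamma>0$. This holds even if deleting one edge makes the DDP acyclic. If Agent may use time-dependent policies, there is a polynomial-time $(O(\sqrt H/\eta),1-\eta)$-approximation.*

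Cycles are not the only obstacle. The problem is hard even in acyclic DDPs if the horizon can cut a play short. There we find the exact trade-off for every constant budget factor.

**Theorem 2** (Informal statement of Theorems 5 and 6). *Fix $\beta\ge1$ and a small $\delta>0$. Acyclic DDPs with an arbitrary horizon have a polynomial-time $(\beta,1-1/\beta-\delta)$-approximation. Under the Exponential Time Hypothesis (ETH), they have no polynomial-time $(\beta,1-1/\beta+\delta)$-approximation. For the full optimal utility, budget factor $2H$ suffices and $H^{1-\delta}$ is NP-hard.*

All our hard instances have rewards that are multiples of an inverse-polynomial $\varepsilon$. Hence, unless P = NP, the statement for all DDPs in [4, Theorem 2] cannot hold for time-independent bonuses. Our results do not affect its time-dependent reading, or acyclic DDPs in which every play ends at a terminal state.

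### 1.1 Related Work

The closest work is [4], whose model builds on Zhang and Parkes [14] and Yu and Ho [13]. The hardness proofs in [4] reduce from Knapsack and from constrained shortest paths, and they leave room for approximation schemes. We know of no earlier bi-criteria lower bound for this problem on DDPs.

Restricted incentives are known to cause hardness in other models. Savas, Gupta and Topcu [12] prove NP-completeness for stationary incentives and deterministic transitions when the agent's reward is unknown. Bollini et al. [5] show that Markovian contracts are hard to approximate within some constant when actions are hidden. Our instances contain neither randomness nor private information.

We borrow several ideas. Lemma 1 is a budgeted version of the conversion from approximate to exact incentive compatibility of Dütting, Roughgarden and Talgam-Cohen [7]. Lemma 2 is the standard rounding for constrained paths [10], which is close to DFAR itself. Removing cycles whose total length is divisible by a given number is a standard tool for long walks [9]. Our algorithm pays advantage gaps as in [4], but for a different potential. Our reductions use squares to force equal summands, an idea going back to Behrend [2]. Lemma 8 combines the conflict graphs of [8] with subexponential-time clause grouping in the spirit of [1].

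## 2 Model

A DDP is a directed multigraph $(S,E)$ whose edges are the state-action pairs. An instance also specifies an initial state $s_0$, a horizon $H\ge1$, a budget $B>0$, and rational rewards $r,p:E\to[0,1]$ for Agent and Principal. These are denoted $R^A$ and $R^P$ in [4]. Rewards are *$\varepsilon$-discrete* if they are multiples of $\varepsilon$. A state is *terminal* if it has no outgoing edge.

An *$h$-play* is a walk from $s_0$ that has exactly $h$ edges, or has fewer and ends at a terminal state. A *play* is an $H$-play. For a function $f$ on edges and a walk $W$, we write $f(W)$ for the sum of $f$ along $W$, counting repetitions. The length of $W$ is $|W|$. Inserting or deleting closed subwalks of total length $j$ turns an $h$-play into an $(h+j)$-play or an $(h-j)$-play, respectively.

Principal picks a *bonus* $b:E\to\mathbb R_{\ge0}$, which costs $\|b\|=\sum_e b(e)$. Agent then picks a play. Let
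$$U(b)=\max_W\,(r+b)(W).$$
The *regret* of a play $W$ under $b$ is $U(b)-(r+b)(W)$. A *best response* is a play with zero regret.

Letting Agent choose any play amounts to allowing time-dependent policies, as in [4, Section 4.2]. One can instead restrict him to stationary policies, as in [4, Section 2]. The two conventions coincide on acyclic DDPs, and all our lower bounds hold under both. Only Theorem 4 needs the first.

### 2.1 Principal's Optimization Problem

On DDPs, Problem P1 of [4] reads
$$V^P_\star=\max\{\,p(W):\ \|b\|\le B,\ W\text{ is a best response to }b\,\}.$$
A *$(\beta,\gamma)$-approximation* returns a bonus $b$ with $\|b\|\le\beta B$ that has a best response $W$ with $p(W)\ge\gamma V^P_\star$. Our algorithms give this guarantee for every best response.

Polynomial time means polynomial in the input length and $H$. Given $b$, backward induction finds Principal's favorite best response in polynomial time. An approximation algorithm can therefore be used to distinguish instances with a corresponding gap.

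### 2.2 Warmup Examples

**Example 1.** There is one state with two self-loops, whose rewards $(r,p)$ are $(1,0)$ and $(0,1)$. Let $B=1$. A bonus of $1$ on the second loop shows that $V^P_\star=H$. After unrolling, the same budget buys a single step, and the optimum drops to $1$.

**Example 2.** Take a path $s_0,s_1,s_2,s_3,s_4$ with $H=4$. Add a two-edge detour from $s_0$ to $s_1$ and another from $s_1$ to $s_2$. Principal earns $1$ per detour. Agent earns $1$ on the edge $(s_2,s_3)$ and nothing elsewhere.

The play with both detours runs out of time at $s_2$, so its regret under the zero bonus is $1$. Yet making it a best response costs $2$. Agent can gain $1$ by omitting either detour, so each detour needs a bonus of $1$. Thus the equivalence between regret and required budget in [4, Observation 2] fails once the horizon cuts plays short.

### 2.3 Almost Implementable Plays

A play with small regret may be expensive to implement, but most of its utility is cheap to secure. All proofs appear in the appendices.

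**Lemma 1.** *Let $W$ have regret at most $\Delta$ under $b$, and let $T>0$. One can compute $b'$ with $\|b'\|\le\|b\|+T$ such that every best response $W'$ to $b'$ satisfies $p(W')\ge(1-\Delta/T)\,p(W)$.*

We search for such plays with a constrained-path routine.

**Lemma 2.** *Let $\mathcal W$ be the set of source-to-sink paths of an acyclic graph with edge weights $r,p$, and let $r_{\max}=\max_{W\in\mathcal W}r(W)$. There is a routine $\mathsf{CP}(\mathcal W,\lambda,\xi)$ that either fails or returns $\hat W\in\mathcal W$ with $r(\hat W)\ge\lambda-\xi$. If some $W\in\mathcal W$ has $r(W)\ge\lambda$, the routine succeeds and $p(\hat W)\ge p(W)$. Its runtime is polynomial in the input length and $\max\{1,(r_{\max}-\lambda)/\xi\}$.*

We apply $\mathsf{CP}$ to plays, to $h$-plays that visit a given state, and to closed walks of a given length at a given state. Each family has the required form once we track the time and at most one extra bit.

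### 2.4 Describing Instances by Costs

We build hard instances from *arcs*. An arc of length $d\ge1$ and integer cost $c$ is a path of $d$ edges through fresh states. Its cost, and any reward or bonus we assign to it, sits on its first edge. The *score* of a play under $b$ is $b(W)-c(W)$. The next lemma lets us force Agent to finish in a chosen set of states.

**Lemma 3.** *Suppose that all plays have $H$ edges and some play ends in $F\subseteq S$. Let $T$ be a positive integer. One can construct $\varepsilon$-discrete rewards $r:E\to[0,1]$, with $1/\varepsilon$ an integer polynomial in $H$, $T$ and $\max_e|c(e)|$, that have the following property. Whenever $\|b\|\le T$, the best responses to $\varepsilon b$ are exactly the plays of maximum score under $b$ among those ending in $F$.*

In the reductions we state budgets in score units. Rescaling them by $\varepsilon$ does not change any budget factor.

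## 3 Deterministic Decision Processes with Cycles

Suppose Principal wants Agent to take a costly edge and then repeat a cycle $\mu$ times. Paying him on the cycle is $\mu$ times cheaper than paying him on the edge, provided that competing plays cannot collect as much of the same bonus. The threshold $\sqrt H$ arises from two regimes.

- If the cycle is much longer than $\mu$, the remaining time fixes the number of laps. It can also force a competing play to use one kind of lap throughout. This lets us encode satisfiability.
- If the cycle is much shorter than $\mu$, Agent can trade its laps for laps of other short cycles. The cycle's mean reward then governs his choices, and the problem becomes tractable.

Since $\mu$ laps must fit into $H$ steps, the first regime ends near $\mu=\sqrt H$.

### 3.1 The Lower Bound

Take a 3-CNF formula with $n$ variables and $m\ge1$ clauses, none of them a tautology. The assignments that falsify clause $\tau\in[m]$ form a nonempty product set $A^\tau=\prod_{i=1}^nA^\tau_i\subseteq\{0,1\}^n$. For an integer $\mu>2n$, set
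$$L=5\mu nm+2n(m+1),\qquad H=3\mu L,\qquad \Lambda=H\mu+1,\qquad B=2n.$$
The named states are $s_0$, the junctions $u_0,\dots,u_n$, and $u_{i,a}$ for $i\in[n]$ and $a\in\{0,1\}$. There are four kinds of arcs.

- **Variable arcs.** From $u_{i-1}$ to $u_{i,a}$ there is an arc of each *index* in $\{0\}\cup\{\tau:a\in A_i^\tau\}$. From $u_{i,a}$ to $u_i$ there is an arc of each index in $\{0\}\cup\{-\tau:a\in A_i^\tau\}$. An arc of index $t$ has length $m+1+t$ and cost $\Lambda t^2$.
- **The return arc** goes from $u_n$ to $u_0$, with length $5\mu nm$ and cost $0$.
- **Entry $0$** goes from $s_0$ to $u_0$, with length $H-\mu L$ and cost $\mu$. It gives Principal reward $1$, and she earns nothing elsewhere.
- **Entry $\sigma$**, for $\sigma\in\{\pm1,\dots,\pm m\}$, goes from $s_0$ to $u_0$, with length $H-2\mu(L+n\sigma)$ and cost $-2\mu n\Lambda\sigma^2$.

We apply Lemma 3 with $F=\{u_0\}$ and $T=\mu$.

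A lap from $u_0$ to $u_0$ spells out an assignment. After entry $0$, Agent makes $\mu$ laps along any assignments he likes. After entry $\pm\tau$, he makes $2\mu$ laps along assignments that falsify clause $\tau$, and each lap uses half of its assignment's index-$0$ arcs. On average, these two competing entries therefore collect at least as much from a falsifying assignment as entry $0$ does. Only a bonus along a satisfying assignment favors entry $0$.

**Theorem 3.** *Fix $\delta\in(0,1/2]$. It is NP-hard to distinguish between the following two kinds of DDPs:*

1. *$V^P_\star=1$.*
2. *Every best response to every bonus with $\|b\|\le H^{1/2-\delta}B$ gives Principal utility $0$.*

*This holds even if deleting one edge makes the DDP acyclic, the rewards are $\varepsilon$-discrete, and $H$ and $1/\varepsilon$ are polynomial in $|S|$. It also holds if Agent is restricted to stationary policies.*

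### 3.2 The SCAR Algorithm

We match this bound with the Safe Cycle principal-Agent Reward shaping algorithm (SCAR). Let $q=\lceil\sqrt H\rceil$. By Lemma 1, it suffices to find a play of utility at least $V^P_\star$ that has regret $O(qB)$ under a cheap bonus.

We will show that some optimal play collects all but $O(qB)$ of its bonus on a single cycle of length at most $q$. SCAR guesses a state $v_0$ of this cycle, its length $\ell$, and the number of laps $\mu$. It also guesses an estimate $\theta$ of the cycle's mean reward to Agent, and an estimate $Y$ of Agent's utility, both including the bonus.

The cycle itself cannot be guessed. Instead, SCAR identifies a set of states on which any cycle can be raised to mean $\theta$ without helping competing plays much. Define
$$\phi_k(v)=\max\{\,r(Q)-\theta|Q|:\ Q\text{ is a walk from }v\text{ to }v_0,\ |Q|\le k\,\},$$
and write $\phi=\phi_{2q}$.

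**Definition 1** (Safe state). A state $v$ is *safe* if both of the following hold.

- **(S1)** $\phi_{2q}(v)=\phi_{3q}(v)>-\infty$.
- **(S2)** $r(P)+j\ell\theta\le Y$ for every integer $0\le j\le H/\ell$ and every $(H-j\ell)$-play $P$ that visits $v$.

Condition (S1) makes $\phi$ a valid potential for short walks between safe states. Condition (S2) ensures that inserting laps at $v$ cannot make a competing play too attractive.

**Algorithm 1** (SCAR). *Input:* a DDP and $\eta\in(0,1)$. *Output:* a bonus.

1. Start with the candidate $(W_0,0)$, where $W_0=\mathsf{CP}(\text{plays},\,U(0)-8qB,\,8qB)$.
2. Run Lines 3–7 for all $v_0\in S$, $\ell\in[q]$, $\mu\in[\lfloor H/\ell\rfloor]$ and $i,i'\in\{0,\dots,q+2\}$ such that $v_0$ lies on a closed walk of length $\ell$. Abandon a guess if $v_0$ is unsafe or a call to $\mathsf{CP}$ fails.
3. Let $\rho$ be the maximum of $r$ over closed walks of length $\ell$ at $v_0$. Set $\theta=\rho/\ell+iB/q$ and $Y=U(0)+i'qB$, and compute the safe states.
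4. Set $\hat C=\mathsf{CP}(\text{closed walks of length }\ell\text{ at }v_0\text{ using only safe states},\ \ell\theta-3B,\ B)$.
5. Set $\hat b(e)=\phi(u)-\phi(v)-r(e)+\theta$ for each edge $e=(u,v)$ of $\hat C$, and $\hat b=0$ elsewhere.
6. Set $\hat P=\mathsf{CP}((H-\mu\ell)\text{-plays visiting }v_0,\ Y-\mu\ell\theta-7qB,\ qB)$.
7. Insert $\mu$ copies of $\hat C$ into $\hat P$ to obtain $\hat W$, and add the candidate $(\hat W,\hat b)$.
8. Take a candidate $(W,b)$ maximizing $p(W)$. Return the bonus given by Lemma 1 with $T=16qB/\eta$.

**Theorem 4.** *Suppose Agent may choose any play. For every DDP and every $\eta\in(0,1)$, SCAR runs in polynomial time and returns a bonus $b$ with $\|b\|\le20\lceil\sqrt H\rceil B/\eta$. Every best response $W$ to $b$ satisfies $p(W)\ge(1-\eta)V^P_\star$.*

## 4 Acyclic Deterministic Decision Processes

In an acyclic DDP, Agent collects each bonus at most once. An optimal play therefore has regret at most $B$ under the zero bonus, and Lemmas 1 and 2 apply directly.

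**Theorem 5.** *For acyclic DDPs, $\beta\ge1$ and $\delta>0$, there is a $(\beta,1-1/\beta-\delta)$-approximation that runs in time polynomial in the input length, $H$ and $1/\delta$. There is also a polynomial-time $(2H,1)$-approximation.*

The first algorithm simply pays Agent in proportion to Principal's reward along one path. To see why this is hard to improve, extend Example 2 so that Agent gains $1$ by skipping any $\alpha$ fraction of the segments of a long path. However Principal spreads her bonus, a random choice of segments forfeits at most an $\alpha$ fraction of it in expectation. With a budget below $1/\alpha$, she thus loses an $\alpha$ fraction of her utility.

Our reduction offers her exponentially many such paths. It is hard to tell whether all of them are exposed to this deviation, or whether one of them barely overlaps with any profitable deviation.

**Theorem 6.** *The following hold for acyclic DDPs, even with $\varepsilon$-discrete rewards and with $H$ and $1/\varepsilon$ polynomial in $|S|$.*

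1. *Fix $\beta\ge1$ and $\delta\in(0,1/\beta]$. Under ETH, there is no polynomial-time $(\beta,1-1/\beta+\delta)$-approximation.*
2. *Fix $\delta\in(0,1]$. Unless P = NP, there is no polynomial-time $(H^{1-\delta},1)$-approximation.*

Taking $\beta=1$ shows that, under ETH, no polynomial-time algorithm that respects the budget obtains a constant fraction of the optimum.

## 5 Discussion

Time-dependent bonuses admit an approximation scheme on DDPs [4]. For time-independent bonuses, the budget exponent $1/2$ is optimal in general unless P = NP, and the curve $1-1/\beta$ is optimal on acyclic DDPs under ETH.

Three questions remain. We do not know the optimal dependence on $\eta$ in Theorem 4. We do not know whether P $\ne$ NP can replace ETH in Theorem 6. Finally, we give no algorithm for an Agent who is restricted to stationary policies in a DDP with cycles.

## References

[1] S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. In *CCC*, 2014.

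[2] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32(12), 1946.

[3] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM Journal on Computing*, 38(2), 2008.

[4] O. Ben-Porat, Y. Mansour, M. Moshkovitz, and B. Taitler. Principal-agent reward shaping in MDPs. In *AAAI*, 2024. arXiv:2401.00298.

[5] M. Bollini, F. Bacchiocchi, M. Castiglioni, A. Marchesi, and N. Gatti. Contracting with a reinforcement learning agent by playing trick or treat. arXiv:2410.13520, 2024.

[6] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

[7] P. Dütting, T. Roughgarden, and I. Talgam-Cohen. The complexity of contracts. *SIAM Journal on Computing*, 50(1), 2021.

[8] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43(2), 1996.

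[9] M. Hartmann and C. Arguelles. Transience bounds for long walks. *Mathematics of Operations Research*, 24(2), 1999.

[10] R. Hassin. Approximation schemes for the restricted shortest path problem. *Mathematics of Operations Research*, 17(1), 1992.

[11] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

[12] Y. Savas, V. Gupta, and U. Topcu. On the complexity of sequential incentive design. arXiv:2007.08548, 2020.

[13] G. Yu and C.-J. Ho. Environment design for biased decision makers. In *IJCAI*, 2022.

[14] H. Zhang and D. C. Parkes. Value-based policy teaching with active indirect elicitation. In *AAAI*, 2008.

## A Statements and Proofs Omitted From Section 2

**Proof of Lemma 1.** If $p(W)=0$, take $b'=b$. Otherwise, add $Tp(e)/p(W)$ to the bonus of each distinct edge $e$ of $W$. This costs at most $T$. It raises Agent's utility from $W$ by exactly $T$, and from any play $W'$ by at most $Tp(W')/p(W)$. A best response $W'$ therefore satisfies
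$$U(b)-\Delta+T\le(r+b')(W)\le(r+b')(W')\le U(b)+T\frac{p(W')}{p(W)}.$$
Rearranging proves the lemma. ∎

**Proof of Lemma 2.** Delete the nodes that cannot reach the sink, and let $\psi(u)$ be the maximum $r$-weight of a path from $u$ to the sink. For $e=(u,v)$, put $g(e)=\psi(u)-r(e)-\psi(v)\ge0$. Then $g(W)=r_{\max}-r(W)$ for every $W\in\mathcal W$.

Round each $g(e)$ down to a multiple of $\xi/D$, where $D$ is the number of nodes. Dynamic programming over nodes and rounded weights maximizes $p$ among the paths of rounded weight at most $r_{\max}-\lambda$. The routine fails if there is no such path. Every path with $r(W)\ge\lambda$ is eligible, and every eligible path has $r(W)\ge\lambda-\xi$. ∎

**Proof of Lemma 3.** Put $\bar c=\max_e|c(e)|$, $\Gamma=2H\bar c+HT+1$, and $1/\varepsilon=2(\Gamma+\bar c)$. Let $f$ equal $\Gamma$ on $F$ and $0$ elsewhere. For $e=(u,v)$, set
$$r(e)=\tfrac12+\varepsilon\big(f(v)-f(u)-c(e)\big)\in[0,1].$$
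Up to an additive constant, $(r+\varepsilon b)(W)/\varepsilon$ equals the score of $W$ plus the value of $f$ at its last state. Any two scores differ by at most $2H\bar c+HT<\Gamma$. Hence every play ending in $F$ beats every play ending elsewhere, and plays ending in $F$ are ranked by score. ∎

## B Statements and Proofs Omitted From Section 3

### B.1 NP-Hardness

**Proof of Theorem 3.** We use the instance of Subsection 3.1. For $x\in\{0,1\}^n$, let $C_x^0$ be the lap through $u_{1,x_1},\dots,u_{n,x_n}$ that uses only index $0$. For $x\in A^\tau$, define two more laps through these states:

- $C_x^{\tau}$ enters each $u_{i,x_i}$ by index $\tau$ and leaves by index $0$.
- $C_x^{-\tau}$ enters each $u_{i,x_i}$ by index $0$ and leaves by index $-\tau$.

The lap $C_x^\sigma$ has length $L+n\sigma$. The following lemma is proved after the theorem.

**Lemma 4.** *If $\|b\|\le\mu$, every best response has one of two forms:*

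- *entry $0$ followed by $\mu$ laps $C_x^0$, with total cost $\mu$;*
- *entry $\sigma\ne0$ followed by $2\mu$ laps $C_x^\sigma$ with $x\in A^{|\sigma|}$, with total cost $0$.*

*The assignment $x$ may vary between laps. Every walk of either form is a play ending at $u_0$.*

Suppose $x^*$ satisfies the formula. Put a bonus of $1$ on each of the $2n$ index-$0$ arcs of $C^0_{x^*}$. Entry $0$ followed by $\mu$ copies of this lap scores $(2n-1)\mu$. A lap $C_x^\sigma$ with $\sigma\ne0$ collects one unit for each $i$ with $x_i=x_i^*$. Since $x$ falsifies a clause, $x\ne x^*$, so plays of the second form score at most $2\mu(n-1)$. Every best response therefore uses entry $0$, and $V^P_\star=1$.

Suppose the formula is unsatisfiable, and let $\|b\|<\mu$. Consider a play of the first form, and let $C_x^0$ be its lap with the largest bonus. The play scores at most
$$\|b\|+\mu\,b(C_x^0)-\mu<\mu\,b(C_x^0).$$
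The assignment $x$ falsifies some clause $\tau$. Each edge of $C_x^0$ lies on $C_x^\tau$ or $C_x^{-\tau}$, so $b(C_x^\sigma)\ge b(C_x^0)/2$ for some $\sigma\in\{\tau,-\tau\}$. Entry $\sigma$ followed by $2\mu$ copies of $C_x^\sigma$ then scores at least $\mu\,b(C_x^0)$. Hence no best response uses entry $0$, and Principal gets $0$.

Since $H\le27\mu^2nm$, we have
$$H^{1/2-\delta}B\le2n\sqrt{27nm}\;\mu^{1-2\delta}<\mu$$
when $\mu$ is a sufficiently large polynomial in $nm$. The instance then has polynomial size. Entry $0$ alone shows that $|S|\ge2H/3$, and Lemma 3 makes $1/\varepsilon$ polynomial in $H$. Deleting one edge of the return arc destroys all cycles.

Finally, let $\|b\|\le\mu$ and take any best response. Replace all of its laps by its lap with the largest bonus. The result is a best response with the same entry. A lap is a simple cycle, so a stationary policy produces this play. Restricting Agent to stationary policies thus changes neither his optimal utility nor the set of utilities that best responses give Principal. ∎

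**Proof of Lemma 4.** The last sentence of the lemma follows by adding up lengths. By Lemma 3, a best response ends at $u_0$, so it consists of an entry and complete laps.

After entry $0$, either some index is nonzero and the cost is at least $\Lambda$, or the play has the first form.

After entry $\sigma\ne0$, the laps have total length $2\mu(L+n\sigma)$, and each has length in $[L-nm,L+nm]$. Since $L>(4\mu+1)nm$,
$$(2\mu-1)(L+nm)<2\mu(L+n\sigma)<(2\mu+1)(L-nm).$$
There are therefore exactly $2\mu$ laps, and their indices sum to $2\mu n\sigma$.

If $\sigma>0$, call a traversed arc *aligned* when it enters some $u_{i,a}$. If $\sigma<0$, call it aligned when it leaves one. There are $2\mu n$ aligned arcs, and every other variable arc has an index $t$ with $\sigma t\le0$. The total cost divided by $\Lambda$ equals
$$\sum t^2-2\mu n\sigma^2=\sum_{\text{aligned}}(t-\sigma)^2+\sum_{\text{other}}(t^2-2\sigma t).$$
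This is a nonnegative integer, and it is zero exactly for plays of the second form.

A play of neither form that ends at $u_0$ thus scores at most $H\mu-\Lambda<0$. Plays of the second form exist and have nonnegative score, which proves the lemma. ∎

### B.2 Guarantees of Algorithm 1

**Proof of Theorem 4.** We use two lemmas, proved below.

**Lemma 5.** *Every candidate $(W,b)$ has $b\ge0$ and $\|b\|\le4B$, and $W$ has regret at most $16qB$ under $b$.*

**Lemma 6.** *Some candidate $(W,b)$ has $p(W)\ge V^P_\star$.*

By these lemmas and Lemma 1, the output costs at most $4B+16qB/\eta\le20qB/\eta$, and every best response gives Principal at least $(1-\eta)V^P_\star$.

There are polynomially many guesses, and $\rho$, $\phi_k$ and the safe states are computed by dynamic programming. The ratio $(r_{\max}-\lambda)/\xi$ of Lemma 2 equals $1$ in Line 1. It is at most $3$ in Line 4, because $\rho\le\ell\theta$. It is at most $7$ in Line 6, by (S2) for $v_0$. The runtime is therefore polynomial. ∎

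Both lemmas rely on the following fact.

**Observation 1.** *Let $1\le\ell\le q$. Suppose a walk of length at most $H$ uses an edge with tail $v$ at least $2q$ times. Then it contains a nonempty family of non-overlapping closed subwalks at $v$, each of length between $1$ and $q$, whose total length is divisible by $\ell$.*

*Proof.* Consecutive visits to $v$ delimit at least $2q-1$ closed subwalks. At most $q-1$ of them are longer than $q$, because $H\le q^2$. Choose $\ell$ of the others. Two of the $\ell+1$ prefix sums of their lengths agree modulo $\ell$, and the subwalks between these prefixes form the required family. ∎

**Proof of Lemma 5.** The first candidate satisfies $r(W_0)\ge U(0)-16qB$. Now consider a candidate $(\hat W,\hat b)$ from Line 7, and put $\hat w=r+\hat b$.

Let $Q$ be a walk of length at most $q$ from a safe state $u$ to a safe state $v$. Appending a walk that attains $\phi_{2q}(v)$ gives a walk from $u$ to $v_0$ of length at most $3q$. By (S1),
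$$r(Q)-\theta|Q|\le\phi(u)-\phi(v).\tag{1}$$
Applied to single edges, this gives $\hat b\ge0$. Every edge $e=(u,v)$ of $\hat C$ satisfies
$$\hat w(e)-\theta=\phi(u)-\phi(v).\tag{2}$$
Thus $\hat w(\hat C)=\ell\theta$, and $\|\hat b\|\le\hat b(\hat C)=\ell\theta-r(\hat C)\le4B$. Moreover,
$$\hat w(\hat W)\ge r(\hat P)+\mu\ell\theta\ge Y-8qB.$$
It remains to prove that $U(\hat b)\le Y+8qB$.

Let $Z$ be a closed walk of length at most $q$ at a state of $\hat C$. Cut $Z$ at every visit to a state of $\hat C$. Each piece either is a single edge of $\hat C$ and satisfies (2), or carries no bonus and satisfies (1). The potentials telescope, so
$$\hat w(Z)\le\theta|Z|.\tag{3}$$

Take any play $W'$. While some edge of $\hat C$ is used at least $2q$ times, delete the closed subwalks given by Observation 1. The process ends with an $(H-j\ell)$-play $P$, for some $0\le j\le H/\ell$, such that $\hat b(P)\le2q\|\hat b\|\le8qB$. By (3),
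$$\hat w(W')\le r(P)+j\ell\theta+8qB.$$
If $j=0$, then $r(P)\le U(0)\le Y$. If $j>0$, then $P$ still visits the safe state at which the last deletion took place, and (S2) gives $r(P)+j\ell\theta\le Y$. In both cases $\hat w(W')\le Y+8qB$. ∎

**Proof of Lemma 6.** Fix an optimal bonus $b^*$, and put $w=r+b^*$ and $U^*=U(b^*)$. Call a play *optimal* if it maximizes $(w(W),p(W))$ lexicographically. Every optimal play has $w(W)=U^*$ and $p(W)=V^P_\star$. We use the following structural lemma, proved afterwards.

**Lemma 7.** *Some optimal play $W$ satisfies one of the following:*

- *(a) $b^*(W)\le8qB$.*
- *(b) $W=P_1C^\mu P_2$, where $C$ is a simple cycle of length $\ell\le q$, $\mu\ge4q$, and $b^*(P_1P_2)\le4qB$.*

In case (a), $r(W)\ge U^*-8qB\ge U(0)-8qB$, so the first candidate works.

In case (b), let $v_0$ be the last state of $P_1$, and put $\theta^*=w(C)/\ell$. As $C$ is simple, $b^*(C)\le B$. Every closed walk $Z$ at $v_0$ with $|Z|\le4q$ satisfies
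$$w(Z)\le\theta^*|Z|.\tag{4}$$
Otherwise, replacing $|Z|$ copies of $C$ by $\ell$ copies of $Z$ would give Agent a better play.

By (4), $\rho\le\ell\theta^*\le r(C)+B\le\rho+B$. Also, $U(0)\le U^*\le U(0)+q^2B$. Hence some guess with these $v_0,\ell,\mu$ has
$$B/q\le\theta-\theta^*\le2B/q,\qquad 2qB\le Y-U^*\le3qB.$$
We show that for this guess, every state $v$ of $C$ is safe.

For (S1), write $C=C_1C_2$, where $C_1$ goes from $v_0$ to $v$. Let $Q$ be a walk from $v$ to $v_0$ with $2q<|Q|\le3q$. Applying (4) to $C_1Q$ and using $w(C)=\theta^*\ell$ gives
$$r(Q)-\theta^*|Q|\le w(C_2)-\theta^*|C_2|\le r(C_2)-\theta^*|C_2|+B.$$
Since $|Q|-|C_2|>q$ and $\theta-\theta^*\ge B/q$, it follows that
$$r(Q)-\theta|Q|<r(C_2)-\theta|C_2|\le\phi_{2q}(v).$$
Thus $\phi_{3q}(v)=\phi_{2q}(v)$, and the walk $C_2$ shows that this value is finite.

For (S2), let $P$ be an $(H-j\ell)$-play that visits $v$. Inserting $j$ laps of $C$ at $v$ gives a play, so $r(P)+j\ell\theta^*\le U^*$. As $j\ell\le q^2$, we get $r(P)+j\ell\theta\le U^*+2qB\le Y$.

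Finally, $C$ and $P_1P_2$ meet the thresholds of Lines 4 and 6:
$$r(C)\ge\ell\theta^*-B\ge\ell\theta-3B,$$
$$r(P_1P_2)\ge U^*-\mu\ell\theta^*-4qB\ge Y-\mu\ell\theta-7qB.$$
Both calls therefore succeed, and
$$p(\hat W)=p(\hat P)+\mu\,p(\hat C)\ge p(P_1P_2)+\mu\,p(C)=V^P_\star.$$
This proves the lemma. ∎

**Proof of Lemma 7.** Let $\mathcal C$ be the set of simple cycles of length at most $q$ that share a state with some optimal play. Every closed subwalk of an optimal play with length at most $q$ decomposes into members of $\mathcal C$.

If $\mathcal C$ is empty, Observation 1 shows that an optimal play uses each edge fewer than $2q$ times. This gives (a).

Otherwise, choose $C\in\mathcal C$ to maximize $(w(C),p(C))/|C|$ lexicographically, and let $\ell=|C|$. Let $v_0$ be a state that $C$ shares with an optimal play. Consider the optimal plays of the form $P_1C^\mu P_2$, where $P_1$ ends at $v_0$ and $\mu\ge0$. Take one with the largest $\mu$.

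Suppose $P_1$ or $P_2$ uses some edge at least $2q$ times. Observation 1 gives closed subwalks of that part, each of length at most $q$, with total length $j\ell$ for some $j\ge1$. Delete them and add $j$ copies of $C$. By the choice of $C$, the pair $(w,p)$ does not decrease lexicographically. The new play is then optimal, which contradicts the maximality of $\mu$.

Hence $b^*(P_1P_2)\le4qB$. If $\mu\ge4q$, we have (b). Otherwise $b^*(W)\le4qB+\mu B\le8qB$, and we have (a). ∎

## C Statements and Proofs Omitted From Section 4

### C.1 The Upper Bounds

**Proof of Theorem 5.** Let $(b^*,W)$ attain $V^P_\star$. The play $W$ repeats no edge, so $r(W)\ge U(b^*)-B\ge U(0)-B$. The call $\mathsf{CP}(\text{plays},U(0)-B,\delta B)$ therefore returns a play $\hat W$ with $p(\hat W)\ge V^P_\star$ and regret at most $(1+\delta)B$ under the zero bonus. Lemma 1 with $T=\beta B$ proves the first claim.

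For the second claim, take $\delta=1/2$ and put $2B$ on every edge of $\hat W$. In an acyclic graph, a play containing all edges of $\hat W$ begins with $\hat W$, and so equals it. Every other play thus misses at least $2B$ of the bonus, which makes $\hat W$ the unique best response. ∎

### C.2 The Lower Bounds

We use two published results. Under ETH, 3-SAT with $N$ clauses has no $2^{o(N)}$-time algorithm [11]. By the quasilinear PCP theorem [3, 6], there are a constant $\kappa\in(0,1)$ and a polynomial-time map from 3-CNF formulas with $N$ clauses to 3-CNF formulas with $M\le N\log^{O(1)}N$ clauses, with two properties. Satisfiable inputs give satisfiable outputs. For unsatisfiable inputs, every assignment falsifies at least $\kappa M$ output clauses.

**Proof of Theorem 6, part 1.** Given nonempty finite sets $\Sigma_1,\dots,\Sigma_n$, a *box* is a product $\prod_iA_i$ with $\emptyset\ne A_i\subseteq\Sigma_i$. We reduce from the following problem, whose hardness is proved at the end of this subsection.

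**Lemma 8.** *Fix $\zeta>0$ and assume ETH. Given $\Sigma_1,\dots,\Sigma_n$ and boxes $A^1,\dots,A^m$ with $m\ge1$, each listed by its factors, no polynomial-time algorithm distinguishes between the following cases:*

- *(Far) Some $x^*\in\prod_i\Sigma_i$ satisfies $|\{i:x_i^*\in A_i^\tau\}|\le\zeta n$ for every $\tau$.*
- *(Covered) Every $x\in\prod_i\Sigma_i$ lies in some box.*

Choose integers $1\le k<K$ with $1/\beta-\delta<k/K<1/\beta$. Then choose a rational $\zeta\in(0,1/2)$ such that $B=1/(1-2\zeta)$ satisfies $\beta B<K/k$. A *type* is a pair $(\tau,J)$ with $\tau\in[m]$, $J\subseteq[K]$ and $|J|=k$. Number the types $\sigma=1,\dots,m'$, and set
$$D=nKm',\qquad H=nK(D+m'+1),\qquad\Lambda=K+2.$$

The DDP has junctions $s_0=u_0,u_1,\dots,u_n$. For each $i\in[n]$ and $a\in\Sigma_i$, a *branch* of $K$ consecutive segments leads from $u_{i-1}$ to $u_i$. Segment $j$ of this branch consists of the following parallel arcs:

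- A *slow arc* of length $D+m'+1$ and cost $0$, which gives Principal reward $1$.
- A *shortcut* of type $\sigma=(\tau,J)$ whenever $a\in A_i^\tau$ and $j\in J$. It has length $m'+1-\sigma$ and cost $\Lambda\sigma^2$, so it saves $D+\sigma$ steps.

For each $\sigma$, an *exit* leads from $u_n$ to a state $z$, with length $nk(D+\sigma)$ and cost $-1-nk\Lambda\sigma^2$. An arc of length $H$ and cost $0$ leads from $z$ to a terminal state. Principal earns only on slow arcs. The graph is acyclic and has polynomial size. Apply Lemma 3 with $F=\{u_n,z\}$ and $T=K$.

A play ends at $u_n$ exactly when it uses only slow arcs. Denote it by $W_x$, where $x$ lists its branches. It has cost $0$ and gives Principal $nK$.

Now consider a play that ends at $z$ through exit $\sigma=(\tau,J)$. The types $t_1,\dots,t_h$ of its shortcuts satisfy
$$hD+\sum_{j=1}^ht_j=nkD+nk\sigma.$$
Both $\sum_jt_j$ and $nk\sigma$ lie in $[1,D]$, so $h=nk$ and $\sum_jt_j=nk\sigma$. The play therefore costs $-1+\Lambda\sum_j(t_j-\sigma)^2$.

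If some $t_j\ne\sigma$, the play scores at most $K+1-\Lambda<0$ whenever $\|b\|\le K$, so it is not a best response. Otherwise, it takes $nk$ shortcuts of type $\sigma$, while each branch offers at most $k$. Its branches must then form a vector $x\in A^\tau$, and it takes shortcuts exactly in the segments $J$ of every branch. Denote this play by $W_{x,\tau,J}$. It exists for every $x\in A^\tau$ and every $J$, has cost $-1$, and gives Principal $n(K-k)$.

In the far case, put $B/n$ on one slow arc of each branch $(i,x_i^*)$. Then $W_{x^*}$ scores $B$, while each $W_{x,\tau,J}$ scores at most $1+\zeta B<B$. Hence $V^P_\star=nK$.

In the covered case, let $\|b\|\le\beta B<K/k$. Given $W_x$, choose $\tau$ with $x\in A^\tau$, and choose $J$ uniformly at random. Each edge of $W_x$ lies on $W_{x,\tau,J}$ with probability $1-k/K$. The expected score of $W_{x,\tau,J}$ is therefore at least
$$1+(1-k/K)\,b(W_x)>b(W_x).$$
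No $W_x$ is a best response, so Principal gets $(1-k/K)nK<(1-1/\beta+\delta)nK$. A $(\beta,1-1/\beta+\delta)$-approximation would distinguish the two cases, contradicting Lemma 8. ∎

**Proof of Theorem 6, part 2.** Take a 3-CNF formula with $n$ clauses and variables $y_1,\dots,y_\nu$. Use the layout of part 1, with one branch from $u_{i-1}$ to $u_i$ for each literal of clause $i$. Each branch has $K>2n$ segments.

A segment now has a slow arc of length $4\nu+2$, which gives Principal $1$, and a single shortcut. The shortcut saves $3\nu+1+j$ steps on a branch of $y_j$, and $3\nu+1-j$ steps on a branch of $\neg y_j$. There is one exit, of length $6\nu+2$ and cost $-1$. All other costs are $0$. Set $H=nK(4\nu+2)$ and $B=2n$, and apply Lemma 3 with $F=\{u_n,z\}$ and $T=K$.

A play ends at $u_n$ exactly when it uses only slow arcs. It ends at $z$ exactly when its shortcuts save $6\nu+2$ steps. Each shortcut saves between $2\nu+1$ and $4\nu+1$ steps, so this means exactly two shortcuts, on branches of complementary literals.

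Suppose the formula has a satisfying assignment. In each clause, put a bonus of $2$ on one slow arc of the branch of a true literal. The slow play through these branches scores $2n$. A play ending at $z$ uses the branch of a false literal, so it scores at most $1+2(n-1)$. Hence $V^P_\star=nK$.

Suppose the formula is unsatisfiable, and let $\|b\|<K$. Every slow play $W$ uses the branches of two complementary literals. Choose $j\in[K]$ uniformly, and take the shortcut in segment $j$ of both branches. The resulting play ends at $z$ and has expected score at least $1+(1-1/K)b(W)>b(W)$. Every best response thus gives Principal $nK-2$.

Finally, $H^{1-\delta}B<K$ when $K$ is a sufficiently large polynomial in $n\nu$. An $(H^{1-\delta},1)$-approximation would then decide satisfiability. ∎

**Proof of Lemma 8.** Apply the PCP theorem to a formula with $N$ clauses, obtaining a formula with $M$ clauses. Fix an integer $d\ge1$ with $(1-\kappa/2)^d\le\zeta$. Split the clauses into $g=\lceil M^{1/(2d+1)}\rceil$ blocks of size at most $2M/g$. In the unsatisfiable case, no assignment satisfies more than $(1-\kappa/2)g$ entire blocks.

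The coordinates are the $n=g^d$ ordered $d$-tuples of blocks. Let $\Sigma_i$ be the set of assignments to the variables of the blocks in $i$ that satisfy these blocks. If some $\Sigma_i$ is empty, the formula is unsatisfiable and we stop.

A *pattern* gives each coordinate $i$ a partial assignment $\alpha_i$ to at most $n$ of its variables. It is *conflicting* if every set of coordinates whose partial assignments are pairwise consistent has size at most $\zeta n$. For each conflicting pattern, output the box with factors
$$A_i=\{a\in\Sigma_i:a\text{ extends }\alpha_i\},$$
unless one of these factors is empty.

Suppose the formula is satisfiable, and let $x^*$ consist of the restrictions of one satisfying assignment. For any output box, the coordinates with $x_i^*\in A_i$ have pairwise consistent $\alpha_i$. There are thus at most $\zeta n$ of them, which is the far case.

Suppose the formula is unsatisfiable, and take any $x\in\prod_i\Sigma_i$. For each pair $i,j$ with $x_i$ and $x_j$ inconsistent, choose one variable on which they differ. Record its value under $x_i$ in $\alpha_i$, and its value under $x_j$ in $\alpha_j$. This defines a pattern that $x$ extends.

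If a set of coordinates has pairwise consistent $\alpha_i$, it also has pairwise consistent $x_i$. One assignment then satisfies every block that occurs in these coordinates. The set therefore has at most $((1-\kappa/2)g)^d\le\zeta n$ elements. So the pattern is conflicting and its box contains $x$, which is the covered case. In particular, if no box is output, the formula is satisfiable and we stop.

We have $|\Sigma_i|\le2^{6dM/g}$. There are at most $(6M+1)^{n^2}$ patterns, and each can be tested in time $2^n\,\mathrm{poly}(M)$. The whole construction takes time
$$2^{O(M^{2d/(2d+1)}\log M)}=2^{o(N)}.$$
A polynomial-time distinguisher would therefore solve 3-SAT in time $2^{o(N)}$, contradicting ETH. ∎
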